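# The Sample ID as the Seed: A Sharp Divergence Threshold in Zeroth-Order Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Learning (VFL), clients holding different features of the same samples train one model through a server. VFL-CZOFO (Wang et al., 2023) replaces the server's gradient by $q$ loss differences along shared random directions, and offers the sample ID as the seed for these directions. However, a sample then meets the same directions at every visit, a case that the convergence proof does not cover. We determine when this version converges for linear clients, the squared loss and $d$ Gaussian features with general covariance. A deterministic gain $\kappa^*$ decides the outcome. Below one, training is stable at small learning rates. Above one, it diverges however small the learning rate is. The divergent range of sample sizes is nonempty for every $q$. For two clients with wide embeddings, separate seeds and canonical correlations $r_j$, the critical sample size is, to leading order, $d+\frac2q\sum_j\frac{1+r_j^2}{1-r_j^2}$. Redundancy between the clients can therefore make it an arbitrarily large multiple of $d$.

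## 1 Introduction

In asynchronous VFL [2], a client uploads the embedding of a sample and receives the gradient of the loss with respect to that embedding. Wang et al. [1] shorten the reply with Zeroth-Order (ZO) estimation on the connection layer. The server sends $q$ finite differences, and the client combines them with directions that it regenerates locally.

This saving requires both sides to know the directions. Footnote 6 of [1] gives two ways to arrange it: share a seed before training, or seed the generator with the sample ID. The second is attractive in an asynchronous system, because no generator state has to be kept in step.

However, the two options define different algorithms. The proof in [1] averages over a new direction at each iteration. With the sample ID as the seed, the directions are *frozen*, and they can be averaged only across samples. This raises two questions. First, does training still converge? Second, how many samples replace the missing randomness?

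To answer the first, we observe that frozen directions make each client minimize its own reweighting of the loss. The mean update matrix is then not symmetric, and it can have eigenvalues with negative real part. To answer the second, we find the point at which these eigenvalues appear.

The contributions are:

- We give a sharp criterion for any fixed number of clients and any well-conditioned feature covariance: divergence if $\kappa^*>1$ (Theorem 4.1) and stability if $\kappa^*<1$ (Theorem 5.1).
- We show that the critical sample size is governed by the variance inflation between the clients' features (Theorem 6.1).
- We develop a second-moment argument which proves that unstable eigenvalues exist, without computing the limiting eigenvalue distribution.

## 2 A Detailed Comparison with Earlier Work

Table 1 lists the closest results known to us.

Table 1: Comparison with Earlier Results

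| Work | Setting | Result |
|---|---|---|
| VFL-CZOFO [1] | New directions at each iteration | Convergence rate |
| FedKSeed [3] | One seed pool for all samples | Convergence for large pools |
| Akemann et al. [5] | Isotropic Gaussian cross-covariance | Limiting spectrum |
| This paper | Directions frozen per sample, general covariance | Sharp stability threshold |

Compared with a common seed pool [3] or feedback alignment [4], the fixed randomness here belongs to the sample. On a quadratic loss, a common pool only preconditions the gradient, which cannot cause this instability.

Compared with random matrix theory, the nearest model is the cross-covariance of two isotropic complex Gaussian data matrices with entrywise correlation $r$. Its limiting spectrum is an ellipse, which touches the origin at $n/d=r^{-2}$ [5]. Bose and Hachem [6] treat related matrices $XAX^*$. In our model, given the directions, one data matrix is a function of the other, through weights that vary with both the sample and the client. We know of no earlier threshold for it.

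Several techniques are borrowed. The stability proof combines intrinsic freeness [7] with a Fock-space factorization in the style of Lehner [8]. Orthogonal expansions of determinants were used in [9] to exclude eigenvalues, whereas we use one to produce them. The passage from mean to typical determinants follows [10], and the two-scale treatment of small singular values follows [11].

## 3 Method

**Problem Definition** There are $n$ samples and $M\ge2$ clients. Client $m$ holds the block $x_{m,i}$ of $x_i\in\mathbb R^d$, and $P_m$ projects onto its coordinates. Its embedding is $h_{m,i}=W_mx_{m,i}\in\mathbb R^{d_h}$. The server has a fixed linear head with unit vectors $v_m$, and the loss is
$$f_i=\tfrac12e_i^2,\qquad e_i=\sum_m\langle v_m,h_{m,i}\rangle-y_i .$$
Predictions depend only on $\theta=(\theta_m)$, where $\theta_m=W_m^\top v_m$.

**Algorithm** Each iteration of VFL-CZOFO, without compression, draws $(m,i)$ uniformly and performs
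$$W_m\leftarrow W_m-\eta\,\frac{d_h}{q\mu}\sum_{j=1}^q\big[f_i(h_{m,i}+\mu u^j_{m,i})-f_i(h_{m,i})\big]u^j_{m,i}\,x_{m,i}^\top .$$
The other clients' embeddings come from the server's table of latest uploads, initialized with the initial embeddings. We also consider the delay-free version, which uses their current embeddings.

**Frozen Directions** The directions are uniform on the unit sphere, independent over $(i,j)$, and drawn once. With *separate seeds* they are also independent over $m$. With *shared seeds* they do not depend on $m$. Expanding the square gives
$$\theta_m\leftarrow\theta_m-\eta\,(s_{m,i}e_i+o_{m,i})\,x_{m,i},\qquad s_{m,i}=\frac{d_h}q\sum_j\langle v_m,u^j_{m,i}\rangle^2,$$
where the offset $o_{m,i}$ does not depend on $\theta$.

The weight vectors $s_i\in[0,d_h]^M$ are independent copies of a vector $s$ with mean $\mathbf 1$ and covariance $\Xi$. The fourth moments of the sphere give
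$$\Xi=\frac{2(d_h-1)}{q(d_h+2)}I\quad\text{(separate)},\qquad \Xi_{mm'}=\frac{2(d_h\langle v_m,v_{m'}\rangle^2-1)}{q(d_h+2)}\quad\text{(shared)}.$$
Define the mean update matrix and its growth rate by
$$A=\frac1n\sum_iS_ix_ix_i^\top,\qquad S_i=\sum_ms_{m,i}P_m,\qquad \gamma=-\min\operatorname{Re}\operatorname{spec}(A).$$

**Proposition 3.1.** *Fix the data and the directions.*

1. *If $\gamma>0$, the mean iterate grows exponentially from every initial $\theta$ outside a proper affine subspace. This holds for all small $\eta>0$ with the table, and for all $\eta>0$ without delay.*
2. *If $\gamma<0$, then in both versions and for all small $\eta>0$, the mean iterate converges geometrically and the second moments stay bounded.*

**Assumption 3.2.** The quantities $M,q,d_h,v_m$ are fixed, and $\Xi\succ0$. The $x_i$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of the directions. For a constant $K$,
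$$1+1/K\le n/d\le K,\qquad K^{-1}I\preceq\Sigma\preceq KI .$$
The labels are arbitrary, and $n\to\infty$.

With separate seeds, $\Xi\succ0$ holds whenever $d_h\ge2$. With shared seeds and two clients, it holds if $d_h\ge3$ and $v_1\ne\pm v_2$.

**The Gain** Let $\Theta=\Sigma^{1/2}(\sum_ms_mP_m)\Sigma^{1/2}$. For $\lambda$ in $\mathbb H=\{\operatorname{Re}\lambda>0\}$, consider
$$G=\Big(\lambda I+\mathbb E\frac{\Theta}{1+\tau}\Big)^{-1},\qquad \tau=\sum_ms_mt_m,\qquad t_m=\frac1n\operatorname{tr}(\Sigma^{1/2}P_m\Sigma^{1/2}G).\tag{1}$$
These are $M$ scalar equations for $t$. They have a unique solution of the Stieltjes form $t_m(\lambda)=\int_0^\infty(\lambda+x)^{-1}d\nu_m(x)$ with finite $\nu_m\ge0$ (Appendix A). We define
$$\kappa(\lambda)=\frac1n\,\mathbb E\frac{\|G\Theta\|_F^2}{|1+\tau|^2},\qquad \kappa^*=\sup_{\lambda\in\mathbb H}\kappa(\lambda).\tag{2}$$

## 4 Divergence Analysis

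**Theorem 4.1. Divergence above the Threshold:** *Under Assumption 3.2, for every $\varepsilon>0$ there is $c>0$ such that, if $\kappa^*\ge1+\varepsilon$ for all large $n$, then $\mathbb P(\gamma\ge c)\to1$.*

*Proof sketch:* The full proof is in Appendix C. There is a positive semidefinite random matrix $H$ with the same expected characteristic polynomial as $A$. If $A$ were stable, analytic continuation from large $\lambda$ would force $|\det(\lambda+A)|$ and $|\det(\lambda+H)|$ to agree to exponential order on $\mathbb H$. In a complex version of the model, the level-$k$ terms of an orthogonal expansion contribute about $\kappa(\lambda)^k|\det(\lambda+H)|^2$ to the second moment. Taking $k$ proportional to $n$ gives an exponential excess. Bounds on small singular values transfer this excess to the typical real determinant, which is a contradiction.

*Remark* 4.2. By Proposition 3.1 and Jensen's inequality, the expected training loss then grows exponentially. Reducing $\eta$ or $\mu$ does not help.

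## 5 Convergence Analysis

**Theorem 5.1. Stability below the Threshold:** *Under Assumption 3.2, for every $\varepsilon>0$ there is $c>0$ such that, if $\kappa^*\le1-\varepsilon$ for all large $n$, then $\mathbb P(\gamma\le-c)\to1$.*

The proof is in Appendix D.

*Remark* 5.2. With new directions at every visit, $A$ is replaced by the sample covariance, which is positive definite. The same happens if the server divides its reply by $s_{m,i}$, which it can compute. If the clients share both their directions and their head vector, $A$ is a weighted sample covariance and is again positive definite. The instability thus comes from clients disagreeing about the weight of a sample.

## 6 Evaluation of the Threshold

Let each client hold $d/M$ features, and set
$$\Gamma_{mm'}=\operatorname{tr}(P_m\Sigma^{-1}P_{m'}\Sigma),\qquad\Gamma_0=\Gamma-\frac d{M^2}\mathbf 1\mathbf 1^\top,\qquad V=\operatorname{tr}(\Gamma_0\Xi).$$
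The matrix $\Gamma$ is a block form of Bristol's relative gain array [15]. Its diagonal entries are sums of variance inflation factors.

**Theorem 6.1. The Critical Sample Size:** *Let Assumption 3.2 hold, and put $\delta=d/(n\sqrt q)$. There are $c,C>0$, depending only on $M$, $d_h$, the head and the seeding convention, such that $V\ge cd/q$ and the following hold.*

1. *If $n-d\le\max\{c,1-C\delta\}\,V$, the conclusion of Theorem 4.1 holds.*
2. *If $n-d\ge(1+C\delta)V$, the conclusion of Theorem 5.1 holds.*

The proof is in Appendix E.

*Remark* 6.2. The critical sample size is $d+\Theta(V)$ for every $q$. It is $d+(1+o(1))V$ when $q\to\infty$ or $V/d\to\infty$.

*Remark* 6.3. For two clients with canonical correlations $r_j$, we have $\operatorname{tr}\Gamma=2\sum_j(1-r_j^2)^{-1}$. Separate seeds therefore give
$$V=\frac{2(d_h-1)}{q(d_h+2)}\sum_{j=1}^{d/2}\frac{1+r_j^2}{1-r_j^2}.$$
For shared seeds, replace $d_h-1$ by $d_h(1-\langle v_1,v_2\rangle^2)$. With separate seeds, $d_h=64$ and $q=10$, the leading term $d+V$ is about $1.1d$ for independent clients. It is about $10.5d$ when every $r_j=0.99$.

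*Remark* 6.4. The matrix $\Gamma$ is unchanged by invertible linear maps of each client's features. Fixed local preconditioners and client-specific learning rates act on the spectrum of $A$ as such maps, so they do not change $V$.

## 7 Limitation

The theorems are asymptotic and concern Gaussian features, $n>d$, linear clients and a fixed scalar head. They do not decide the critical case $\kappa^*\to1$. With the stale table, the conclusions about training are proved for small learning rates only. The numbers in Remark 6.3 are values of a formula, and no experiments were run.

## 8 Conclusion

Using the sample ID as the seed changes the stability of ZO-based VFL. On least squares, the number of samples needed has a sharp threshold, which grows with the redundancy between the clients. Adding a visit counter to the seed removes the problem.

# Appendix

## A Notation and Cited Results

Write $x_i=\Sigma^{1/2}g_i$, and let $\zeta_i$ be independent standard complex Gaussian vectors.

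| Symbol | Meaning |
|---|---|
| $\Theta_i,\ \tau_i$ | $\Theta,\tau$ evaluated at $s_i$ |
| $\kappa_i$ | $\lVert G\Theta_i\rVert_F^2/(n\lvert1+\tau_i\rvert^2)$ |
| $B$ | $\frac1n\sum_i\Theta_ig_ig_i^\top=\Sigma^{1/2}A\Sigma^{-1/2}$ |
| $B^{\mathbb C}$ | $\frac1n\sum_i\Theta_i\zeta_i\zeta_i^*$ |
| $H_J,\ R_J$ | $\frac1n\sum_{i\in J}\Theta_i^{1/2}\zeta_i\zeta_i^*\Theta_i^{1/2}$ and $(\lambda+H_J)^{-1}$ |
| $\mathbb E'$ | Expectation given the weights |
| $\ell_J(\lambda)$ | $\mathbb E'\operatorname{tr}\log(\lambda+H_J)$ |

We omit $J$ when $J=[n]$. For matrices, $\operatorname{Re}X=(X+X^*)/2$. The abbreviation w.h.p. means with probability tending to one. The constants $c,C$ may change from line to line and never depend on $n$.

We draw the weights as one infinite i.i.d. sequence. Almost surely, their empirical averages converge uniformly over uniformly Lipschitz functions. Statements about $\mathbb E'$ refer to such a realization.

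We use Gaussian concentration, the Hanson–Wright inequality, Gaussian operator norm tails, and four further results.

**(T1)** [14] A nonzero polynomial $p$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|p|\le y\|p\|_{L^2})\le Cky^{1/k}$.

**(T2)** [12, Section 4] For independent random vectors $z_i$, the polynomial $\mathbb E\det(\lambda+\sum_i z_iz_i^*)$ depends only on the matrices $\mathbb Ez_iz_i^*$ and has only real roots. Its coefficients are nonnegative, so it has no root in $\mathbb H$.

**(T3)** [13, Theorem 1] Equation (1), with the empirical law of the weights, has a unique Stieltjes solution. That solution satisfies $\frac1n\operatorname{tr}Q(R-G)\to0$ almost surely, for fixed $\lambda\in\mathbb H$ and deterministic $Q$ of bounded norm.

The fixed-point iteration for (1) preserves Stieltjes transforms and contracts for large $\lambda$. By Vitali's theorem, the solution therefore exists for any bounded law of $s\ge0$ and depends continuously on that law, uniformly in $n$. Thus (T3) also holds with the $G$ of (1), and in $L^1$ by boundedness. Taking $Q=(\mathbb E'R-G)^*$ gives
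$$\|\mathbb E'R-G\|_F^2=o(n).\tag{3}$$

**(T4)** [7, Theorem 1.2] Let $X=X_0+\sum_jg_jX_j$ with self-adjoint $N\times N$ coefficients and independent standard Gaussians $g_j$. Obtain $X_{\rm free}$ by replacing the $g_j$ with free semicircular variables. Put $\sigma^2=\|\sum_j X_j^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-y^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}\log^{3/4}N+vy)$ of the spectrum of $X_{\rm free}$.

## B Preliminaries

**Proof of Proposition 3.1.** Without delay, the mean iterate follows an affine map with linear part $I-\eta A/M$. An eigenvalue $\beta$ of $A$ with $\operatorname{Re}\beta<0$ gives $|1-\eta\beta/M|>1$ for every $\eta>0$.

With the table, take as the state $\theta$ together with the $nM$ differences between the stored and current values of $\langle v_m,h_{m,i}\rangle$. The state follows i.i.d. affine maps with linear part $\mathcal M_\eta$. At $\eta=0$, the map keeps $\theta$ and resets one difference to zero, so
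$$\mathbb E\mathcal M_0=\operatorname{diag}\big(I,(1-\tfrac1{nM})I\big).$$
The $\theta$-block of the order-$\eta$ term is $-A/M$. Hence the eigenvalues near one are $1-\eta\beta/M+o(\eta)$, for $\beta\in\operatorname{spec}(A)$. Their spectral projection tends to the projection onto $\theta$, so for small $\eta$ it maps the initial states onto its whole range. This proves part 1.

In both versions, the same argument applies to $\mathbb E[\mathcal M_\eta\otimes\mathcal M_\eta]$. Its eigenvalues near one are $1-\eta(\beta+\beta')/M+o(\eta)$, and the others stay inside the unit disk. If $\gamma<0$, both operators have spectral radius below one for small $\eta$. This proves part 2. ∎

**Lemma B.1. Small Balls.** *For nonzero $(\beta_0,\beta)\in\mathbb C^{1+M}$ and $y>0$,*
$$\mathbb P\big(|\beta_0+s\cdot\beta|\le y(|\beta_0|+\|\beta\|)\big)\le Cy^c .$$

*Proof:* Since $\Xi\succ0$, the variable $Y=\beta_0+s\cdot\beta$ has $L^2$ norm at least $c(|\beta_0|+\|\beta\|)$. Write each direction as a normalized Gaussian vector, and let $\Pi$ be the product of the squared radii. Then $\Pi$ is independent of $Y$, and $\Pi Y$ is a Gaussian polynomial of bounded degree. Apply (T1) to $\Pi Y$, and Markov's inequality to the event $\Pi>y^{-1/2}$. □

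**Lemma B.2. Regularity.** *On $\mathbb H$ we have $|t_m|,|t_m'|,\|G\|\le C$. Consequently $\kappa$ is $C$-Lipschitz, extends to $\lambda=0$, and is at most $C/|\lambda|^2$.*

*Proof:* Let $\lambda>0$ first. Equation (1) gives
$$\mathbb E\frac\tau{1+\tau}=\frac1n\operatorname{tr}(I-\lambda G)\le\frac dn\le\frac K{K+1}.\tag{4}$$
Since $s_m>0$ almost surely, this bounds $t_m$.

For complex $\lambda$, the Stieltjes form gives $|t_m(\lambda)|\le t_m(\operatorname{Re}\lambda)$ and $\operatorname{Re}t_m\ge0$. Hence $\operatorname{Re}(1+\tau)^{-1}\ge c$ and $\operatorname{Re}G^{-1}\succeq c\Sigma$, so $\|G\|\le C$.

On the real axis, $G$ is decreasing. Differentiating the identity in (4) therefore gives $\mathbb E[-\tau'/(1+\tau)^2]\le\frac1n\operatorname{tr}G\le C$. Thus $|t_m'(\lambda)|\le-t_m'(\operatorname{Re}\lambda)\le C$. The claims on $\kappa$ follow from (1) and (2). □

## C Divergence Analysis

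It suffices to prove Theorem 4.1 along a further subsequence of any subsequence. By Lemma B.2, we may fix $\lambda_0$ with $\operatorname{Re}\lambda_0\ge c$ and $\kappa(\lambda_0)\ge1+\varepsilon/2$.

### C.1 The Second Moment of the Determinant

**Lemma C.1.** *Uniformly in $J$, and in $\lambda$ in a compact subset of $\mathbb H$,*
$$\mathbb E'|\det(\lambda+H_J)|^2\le Ce^{2\operatorname{Re}\ell_J},\qquad|\mathbb E'\det(\lambda+H_J)|\ge ce^{\operatorname{Re}\ell_J}.$$

*Proof:* Write $H_J=YY^*$. Both $\|R_J\|$ and $\|R_JY\|$ are bounded deterministically. By differentiation, $\operatorname{tr}\log(\lambda+H_J)$ is $C$-Lipschitz in $\zeta$, and $R_J$ is $Cn^{-1/2}$-Lipschitz in Frobenius norm. Gaussian concentration gives the first bound.

The analytic function $\phi=e^{-\ell_J}\mathbb E'\det(\lambda+H_J)$ is therefore locally bounded. It has no zero in $\mathbb H$ by (T2), and $\phi(1)\ge1$ by Jensen's inequality. Harnack's inequality, applied to $\log C-\log|\phi|$ on a larger compact domain, gives the second bound. □

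**Lemma C.2.** *For large $n$,* $\ \mathbb E'|\det(\lambda_0+B^{\mathbb C})|^2\ge e^{2\operatorname{Re}\ell(\lambda_0)+cn}$.

*Proof:* Throughout, $\lambda=\lambda_0$ and $k=\lfloor\alpha n\rfloor$. The constant $\alpha>0$ is small and chosen last. Until then, $c$ and $C$ do not depend on it.

*1) Orthogonal expansion.* For rank-one matrices $X_i$, the determinant $\det(\lambda+\sum_i X_i)$ equals the multi-affine function
$$\prod_i(1+\partial_{y_i})\det\Big(\lambda+\sum_i y_iX_i\Big)\Big|_{y=0}.$$
Expand this function around the means $\Theta_i/n$. The result is a sum of orthogonal terms $\mathcal D_I$, $I\subset[n]$, where $\mathcal D_I$ is multilinear in $\Theta_i(\zeta_i\zeta_i^*-I)/n$ for $i\in I$.

The entries of $\zeta_i\zeta_i^*-I$ are orthonormal in $L^2$. So are those of $\zeta_i\omega_i^*$, where $\omega_i$ is an independent copy of $\zeta_i$. We may therefore substitute the latter without changing $\mathbb E'|\mathcal D_I|^2$.

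Let $|I|=k$ and $J=[n]\setminus I$. The summands of $H_J$ also have means $\Theta_j/n$. By multi-affinity, after the substitution,
$$\mathcal D_I=\mathbb E_H\big[\det(\lambda+H_J)\det(\Omega^*R_JZ)\big].$$
Here $\mathbb E_H$ averages over $H_J$, and $Z,\Omega$ have columns $\Theta_i\zeta_i/\sqrt n$ and $\omega_i/\sqrt n$ for $i\in I$.

The $k\times k$ minors of $\Omega$ are orthogonal, with second moment $k!/n^k$. The minors of any $d\times k$ isometry $U$ form a unit vector. By Cauchy–Binet and Cauchy–Schwarz,
$$\mathbb E_\omega|\mathcal D_I|^2\ge\frac{k!}{n^k}\big|\mathbb E_H[\det(\lambda+H_J)\det(U^*R_JZ)]\big|^2,\tag{5}$$
where $U$ may depend on $Z$.

*2) Choice of $U$.* Use only sets $I$ contained in $\mathcal I=\{i:\kappa_i\ge\varepsilon/8\}$. Put $\bar R=\mathbb E'R_J$ and $\nu_i^2=\|\bar R\Theta_i\|_F^2/n$. Since $R-R_J$ has rank at most $k$, equation (3) gives $\|\bar R-G\|_F^2\le C\alpha n$. Hence
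$$\nu_i^2=\kappa_i|1+\tau_i|^2\big(1+O(\sqrt\alpha)\big).\tag{6}$$

Let $\hat Z$ be $Z$ with column $i$ divided by $\nu_i$. The columns of $\bar R\hat Z$ are independent Gaussian vectors whose covariances have trace one and norm at most $C/n$. By a net argument, with probability at least $1/2$, its singular values lie in $1\pm C\sqrt\alpha$ and $\|\hat Z\|\le C$. Fix such a $Z$, and let $U$ be the polar factor of $\bar R\hat Z$.

*3) No cancellation in (5).* Put $\Delta=U^*R_J\hat Z-I$. Then $\|\mathbb E_H\Delta\|\le C\sqrt\alpha$ and $|\det(I+\Delta)|\le C^k$. Also, $\Delta$ is $Cn^{-1/2}$-Lipschitz in Frobenius norm. A second net argument gives
$$\mathbb P(\|\Delta\|>\alpha^{1/4})\le C^ke^{-c\sqrt\alpha n}.$$

Let $\Delta'$ be the Frobenius projection of $\Delta$ onto the convex set $\{\|\cdot\|\le\alpha^{1/4}\}$, and put $\Psi=\operatorname{tr}\log(I+\Delta')$. Then $|\Psi|\le2\alpha^{1/4}k$, and $\Psi$ is $C\sqrt\alpha$-Lipschitz. For small $\alpha$, the probability of $\Delta\ne\Delta'$ is negligible even against factors $C^k$. Gaussian concentration thus yields
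$$\big\|e^{-\mathbb E_H\Psi}\det(I+\Delta)-1\big\|_{L^2}\le C\sqrt\alpha .$$
By Cauchy–Schwarz and Lemma C.1, the expectation in (5) has modulus at least
$$(c-C\sqrt\alpha)\,e^{\operatorname{Re}\ell_J-2\alpha^{1/4}k}\prod_{i\in I}\nu_i.\tag{7}$$

*4) Summation.* Restore the samples of $I$ to $H_J$ one at a time. Sample $i$ multiplies the determinant by one plus a quadratic form with nonnegative real part. By (T3) and the rank bound, this form is within $C\alpha$ of $\tau_i$ in $L^1$. The estimate is uniform in $i$, since the $\Theta_i$ are bounded combinations of $M$ matrices. As $\log|1+z|$ is 1-Lipschitz for $\operatorname{Re}z\ge0$,
$$\operatorname{Re}\ell_J=\operatorname{Re}\ell-\sum_{i\in I}\log|1+\tau_i|+O(\alpha k).$$
Combining this with (5)–(7),
$$\mathbb E'|\det(\lambda+B^{\mathbb C})|^2\ge ce^{2\operatorname{Re}\ell-C\alpha^{1/4}k}\cdot\frac{k!}{n^k}\sum_{I\subset\mathcal I,\,|I|=k}\ \prod_{i\in I}\kappa_i .$$
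Choosing the $k$ indices in turn shows that the last factor is at least
$$\Big(\frac1n\sum_{i\in\mathcal I}\kappa_i-C\alpha\Big)^k\ge(1+\varepsilon/4)^k .$$
It remains to take $\alpha$ with $C\alpha^{1/4}<\frac12\log(1+\varepsilon/4)$. □

### C.2 From the Mean to the Typical Determinant

For $y\in(0,1]$ and $Y=\lambda_0+B$, define
$$\mathcal H=\begin{pmatrix}y&-Y\\Y^*&y\end{pmatrix},\qquad F_y(B)=\log\det\mathcal H=\log\det(Y^*Y+y^2).$$
We have $\|\mathcal H^{-1}\|\le1/y$. The diagonal blocks of $\mathcal H^{-1}$ are $Q_1=y(YY^*+y^2)^{-1}$ and $Q_2=y(Y^*Y+y^2)^{-1}$, and $\operatorname{Re}\mathcal H^{-1}=\operatorname{diag}(Q_1,Q_2)$.

Let $b_i=g_i/\sqrt n$, $z_i=\Theta_ib_i$, $U_i=\operatorname{diag}(z_i,b_i)$ and $\mathsf J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. If $\mathcal H_i$ omits sample $i$, then $\mathcal H=\mathcal H_i+U_i\mathsf JU_i^*$. With $D_i=U_i^*\mathcal H_i^{-1}U_i$, it follows that
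$$\det\mathcal H=\det\mathcal H_i\,\det(I+D_i\mathsf J),\qquad U_i^*\mathcal H^{-1}=(I+D_i\mathsf J)^{-1}U_i^*\mathcal H_i^{-1}.\tag{8}$$

**Lemma C.3. Small Singular Values.** *For fixed $y$, w.h.p. $F_y(B)\le2\log|\det(\lambda_0+B)|+Cny^c$, where $c,C$ do not depend on $y$.*

*Proof: 1) The least singular value.* Let $A'$ be $A$ without sample $i$, and let $Q=(\lambda_0+A')^{-1}$, which exists almost surely. The diagonal blocks of $A'$ are positive semidefinite, and
$$(\lambda_0+A'_{mm})Q_{mm}=I-\sum_{m'\ne m}A'_{mm'}Q_{m'm}.$$
W.h.p. $\|A'\|\le C$ for all $i$. Then $\|Q\|\le C(1+\|Q_{\rm off}\|_F)$, where $Q_{\rm off}$ consists of the off-diagonal blocks.

The Sherman–Morrison formula gives
$$x_i^\top(\lambda_0+A)^{-1}=\frac{x_i^\top Q}{1+s_i\cdot\beta},\qquad\beta_m=\frac1nx_i^\top QP_mx_i .$$
For $m'\ne m$, the symmetric part of $QP_m$ has $(m',m)$ block $Q_{m'm}/2$. Hence $\sum_m\operatorname{Var}(\beta_m\mid Q)\ge c\|Q_{\rm off}\|_F^2/n^2$.

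Apply (T1) in $x_i$, and then Lemma B.1 in $s_i$. With probability $1-O(n^{-2})$,
$$|1+s_i\cdot\beta|\ge n^{-C}(1+\|Q_{\rm off}\|_F).$$
So w.h.p. $\|x_i^\top(\lambda_0+A)^{-1}\|\le n^C$ for all $i$. The identity $\lambda_0(\lambda_0+A)^{-1}=I-A(\lambda_0+A)^{-1}$ and the bounded similarity between $A$ and $B$ give $\|Y^{-1}\|\le n^C$.

*2) Counting.* We claim that w.h.p., for all $y\in[n^{-1/4},1]$, at most $Cny^c$ singular values of $Y$ lie below $y$. It suffices to treat dyadic $y$, since each event used below fails with superpolynomially small probability.

Delete the samples with $\min_ms_{m,i}<y^{1/8}$. By Lemma B.1 there are at most $Cny^c$ of them, and by interlacing the count changes by at most that much. Use the notation of (8) for the remaining samples, and put $w=\frac1n\operatorname{tr}Q_1=\frac1n\operatorname{tr}Q_2$. The count is at most $2nyw$, so we may suppose $w\ge1$.

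Omitting one sample changes $w$ by at most $C/(ny)$. Also $\Theta_i^2\succeq cy^{1/4}I$. By Hanson–Wright, the diagonal entries of $\operatorname{Re}D_i$ are within $n^{-1/5}$ of their conditional means. Therefore $\operatorname{Re}D_i\succeq cy^{1/4}wI$.

Since $I+D_i\mathsf J=(\mathsf J^{-1}+D_i)\mathsf J$ and $\mathsf J^{-1}$ is skew-Hermitian, (8) gives $|b_i^*Q_2z_i|\le C/(y^{5/4}w)$. Now
$$\operatorname{tr}(YQ_2)=\lambda_0nw+\sum_ib_i^*Q_2z_i,\qquad\|YQ_2\|\le\tfrac12 .$$
Thus $w\le C+C/(y^{5/4}w)$, so $w\le Cy^{-5/8}$. The claim follows.

*3) Summation.* We must bound $\sum_j\log(1+y^2/\sigma_j^2)$ over the singular values of $Y$. Those below $n^{-1/4}$ contribute $O(n^{1-c}\log n)$ by steps 1 and 2. Those between $n^{-1/4}$ and $\sqrt y$ contribute at most $Cny^c$ by dyadic summation. The others contribute at most $ny$. □

**Lemma C.4.** *For fixed $y$, $\ \log\mathbb E'e^{F_y(B^{\mathbb C})}\le F_y(B)+o_{\mathbb P}(n)$. For each sufficiently large fixed real $\lambda$, $\ \log\det(\lambda+B)=\ell(\lambda)+o_{\mathbb P}(n)$.*

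*Proof:* Let $g$ be the $d\times n$ Gaussian matrix, real or complex. Then $\|B\|\le C\|g\|^2/n$. On the convex set $\mathcal K=\{\|g\|\le K_1\sqrt n\}$, the map $g\mapsto B$ is $CK_1n^{-1/2}$-Lipschitz in Frobenius norm. For any constant $C_1$, the operator norm tail lets us choose $K_1$ so that
$$\mathbb E'\big[(C+\|B\|)^{2d};\,g\notin\mathcal K\big]\le e^{-C_1n}.\tag{9}$$

Composed with the projection onto $\mathcal K$, the function $F_y$ is $O(1)$-Lipschitz and at least $2d\log y$. Concentration and (9) give
$$\log\mathbb E'e^{F_y(B^{\mathbb C})}\le\mathbb E'F_y(B^{\mathbb C})+O(1),\qquad F_y(B)=\mathbb E'F_y(B)+O_{\mathbb P}(1).$$

Next, replace $g_i$ by $\zeta_i$ one sample at a time. The entries of $D_i$ have the same conditional mean in both cases, with fluctuations $O(n^{-1/2})$ in every $L^p$. The positive ratio $\det(I+D_i\mathsf J)$ in (8) and its inverse are at most $(1+C\|b_i\|^2/y)^2$. Each replacement therefore changes $\mathbb E'F_y$ by $O(n^{-1/2})$. This proves the first claim.

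For the second, take $\lambda$ so large that $\|B\|\le\lambda/2$ on $\mathcal K$. There, $\log\det(I+B/\lambda)$ is $O(1)$-Lipschitz and has modulus at most $d\log2$. Concentration and (9) give
$$\log\det(\lambda+B)=\log\mathbb E'\det(\lambda+B)+O_{\mathbb P}(1).$$
By multi-affinity, $\mathbb E'\det(\lambda+B)=\mathbb E'\det(\lambda+H)$. Lemma C.1 finishes the proof. □

### C.3 Proof of Theorem 4.1

We have $e^{F_y(B^{\mathbb C})}\ge|\det(\lambda_0+B^{\mathbb C})|^2$. Lemmas C.2–C.4, with $y$ small, thus show that w.h.p.
$$\log|\det(\lambda_0+B)|\ge\operatorname{Re}\ell(\lambda_0)+cn.\tag{10}$$

Suppose that $\gamma\le\operatorname{Re}\lambda_0/2$ with probability bounded away from zero along a subsequence. On this event, intersected with $\|B\|\le C$, the functions
$$\phi_n(\lambda)=\tfrac1n\big(\operatorname{tr}\log(\lambda+B)-\ell(\lambda)\big)$$
are analytic and locally uniformly bounded on $\{\operatorname{Re}\lambda>\operatorname{Re}\lambda_0/2\}$.

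By Lemma C.4 and a diagonal argument, we can select realizations in this event that satisfy (10) and have $\phi_n\to0$ at every rational point of some real interval. Vitali's theorem gives $\phi_n(\lambda_0)\to0$, contradicting (10). ∎

## D Convergence Analysis

**Linearization.** Condition on the weights and fix $\lambda\in\mathbb H$. Let $e_a,e_i$ denote coordinate vectors. For $j=(i,a)\in[n]\times[d]$, define on $\mathbb C^d\oplus\mathbb C^n$
$$L_0=\begin{pmatrix}\lambda I&0\\0&I\end{pmatrix},\qquad E_j=\frac1{\sqrt n}\begin{pmatrix}0&\Theta_ie_ae_i^\top\\-e_ie_a^\top&0\end{pmatrix},\qquad L=L_0+\sum_jg_jE_j .$$
The upper left block of $L^{-1}$ is $(\lambda+B)^{-1}$.

Put $p_i=(1+\tau_i)^{-1}$ and $\mathcal G=\operatorname{diag}(G,p_1,\dots,p_n)$. Lemma B.2 gives $\|\mathcal G\|\le C$. Direct multiplication and the law of large numbers give, uniformly in $\lambda$,
$$L_0-\sum_jE_j\mathcal GE_j=\operatorname{diag}\Big(\lambda+\frac1n\sum_ip_i\Theta_i,\ (1+\tau_i)_i\Big)=\mathcal G^{-1}+o(1).\tag{11}$$
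Similarly, $\hat\kappa=\frac1n\sum_i\kappa_i\le1-\varepsilon/2$ for large $n$.

**Inverting the Free Model.** Realize the semicircular variables as $l_j+l_j^*$, where the $l_j$ are creation operators on the full Fock space, so that $l_j^*l_{j'}=\delta_{jj'}$. Set
$$N_+=\sum_j\mathcal GE_j\otimes l_j,\qquad N_-=\sum_jE_j\mathcal G\otimes l_j^* .$$
By (11),
$$L_{\rm free}=(1+N_-)\,\mathcal G^{-1}(1+N_+)+o(1).\tag{12}$$
For $Y=\operatorname{diag}(Y_0,y_1,\dots,y_n)$, tensored with the identity, we compute
$$N_+^*YN_+=\operatorname{diag}\Big(\frac1n\sum_i|p_i|^2y_i\,I_d,\ \big(\tfrac1n\operatorname{tr}\Theta_iG^*Y_0G\Theta_i\big)_i\Big),$$
$$N_-YN_-^*=\operatorname{diag}\Big(\frac1n\sum_i|p_i|^2y_i\Theta_i^2,\ \tfrac1n\operatorname{tr}(GY_0G^*)\,I_n\Big).$$

Iterate each map from $Y=I$. The first keeps the upper block scalar, and the second keeps the lower block scalar. In both cases, two iterations multiply that scalar by $\hat\kappa$, and the other block is at most $C$ times the preceding scalar. Hence $\|N_\pm^k\|^2\le C(1-\varepsilon/2)^{k/2}$. The Neumann series and (12) give $\|L_{\rm free}^{-1}\|\le C$, uniformly in $\lambda\in\mathbb H$.

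**Proof of Theorem 5.1.** Apply (T4) to $\left(\begin{smallmatrix}0&L\\L^*&0\end{smallmatrix}\right)$, which has $\sigma\le C$ and $v\le Cn^{-1/2}$. For each $\lambda\in\mathbb H$, w.h.p. $\|(\lambda+B)^{-1}\|\le C$, with $C$ independent of $\lambda$.

W.h.p. $\|B\|\le C'$ as well. Take a finite $1/(4C)$-net of $\{\lambda\in\mathbb H:|\lambda|\le C'+1\}$. By a union bound, w.h.p. $\lambda+B$ is invertible within distance $1/(4C)$ of this half-disk. Hence $\gamma\le-1/(4C)$. ∎

## E The Critical Sample Size

In this section, constants depend only on the quantities listed in Theorem 6.1. Write $\rho=d/n$, and $D_a=\sum_ma_mP_m$ for $a\in\mathbb C^M$.

We have $a^*\Gamma a=\|\Sigma^{-1/2}D_a\Sigma^{1/2}\|_F^2\ge\frac dM\|a\|^2$, by Schur's eigenvalue inequality. Also $\Gamma\mathbf 1=\frac dM\mathbf 1$. Since $q\Xi$ is a fixed positive definite matrix,
$$\Gamma_0\succeq0,\qquad\Gamma_0\mathbf 1=0,\qquad V\asymp\operatorname{tr}\Gamma_0/q\ge cd/q .$$

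*1) An upper bound that is exact at zero.* Put
$$a_m=\mathbb E\frac{s_m}{1+\tau},\qquad\tilde s_m=\frac{s_m}{a_m(1+\tau)},\qquad T=I-\lambda G=(I+\lambda\Sigma^{-1/2}D_a^{-1}\Sigma^{-1/2})^{-1}.$$
The Stieltjes form gives $\operatorname{Re}(\lambda\tau)\ge0$, so $\operatorname{Re}(\lambda/a_m)\ge0$. Therefore $T^*T\preceq\operatorname{Re}T$ and $\|T\|\le1$. Let $\Lambda=d-\operatorname{Re}\operatorname{tr}T\ge0$.

We have $G\Theta/(1+\tau)=T\Sigma^{-1/2}D_{\tilde s}\Sigma^{1/2}$ and $\mathbb E\tilde s=\mathbf 1$. Separating mean and variance,
$$n\kappa(\lambda)\le d-\Lambda+\underbrace{\mathbb E\,\tilde s^*\Gamma_0\tilde s}_{\mathrm{(a)}}+\underbrace{d\,\mathbb E\big|\tfrac1M\mathbf 1\cdot\tilde s-1\big|^2}_{\mathrm{(b)}}.\tag{13}$$
At $\lambda=0$ we have $T=I$, so equality holds and $\Lambda=0$.

*2) Term (a), for $\delta\le\delta_0$.* Here $\delta_0$ is a small constant. Put
$$\xi=s-\mathbf 1,\qquad b=\frac t{1+\mathbf 1\cdot t},\qquad\chi=\frac{1+\tau}{1+\mathbf 1\cdot t}=1+\xi\cdot b .$$
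Equation (4), $s_m\le d_h$ and $|t_m(\lambda)|\le t_m(\operatorname{Re}\lambda)$ give $\|t\|_1/(1+\|t\|_1)\le d_h\rho$. The numbers $1,t_1,\dots,t_M$ lie in one quadrant. Hence $\|b\|\le C\rho$ and $|\chi|\ge\min(1,s_1,\dots,s_M)/\sqrt2$.

We claim that $\|1/\chi\|_{L^6}\le C$. If $\rho\le1/(2d_h)$, then $|\chi|\ge1/(1+\|t\|_1)\ge1/2$. Otherwise $q\ge(2d_h\delta_0)^{-2}$ is large. Lemma B.1, applied to each of the $q$ terms of $s_m$, shows that $\mathbb Es_m^{-6}$ is finite for large $q$. It decreases in $q$ by Jensen's inequality, which proves the claim.

Now use $\|\xi\|_{L^6}\le C/\sqrt q$ in the identity
$$\frac{s_m}\chi=1+(\xi_m-\xi\cdot b)\Big(1-\frac{\xi\cdot b}\chi\Big).$$
It gives
$$a_m(1+\mathbf 1\cdot t)=1+O(\rho/q),\qquad\tilde s=\mathbf 1+\xi-(\xi\cdot b)\mathbf 1+O_{L^2}(\rho/q).\tag{14}$$
Since $\Gamma_0\mathbf 1=0$, we obtain $\mathrm{(a)}=(1+O(\delta))V$.

*3) Term (b), for $\delta\le\delta_0$.* Let
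$$T'=D_a(\lambda\Sigma^{-1}+D_a)^{-1},\qquad T_1=(I+\lambda a_1^{-1}\Sigma^{-1})^{-1}.$$
Then $a_mt_m=\frac1n\operatorname{tr}P_mT'$ and $\operatorname{tr}T'=\operatorname{tr}T$. As in step 1, $\|T_1\|\le1$ and $\|I-T_1\|_F^2\le\operatorname{Re}\operatorname{tr}(I-T_1)$.

By (14), $\|T'-T_1\|\le C\rho/q$ and $b_m=a_mt_m+O(\rho^2/q)$. Cauchy–Schwarz applied to $\operatorname{tr}P_m(I-T_1)$ therefore gives
$$|b_m-\rho/M|^2\le C\rho\Lambda/n+C\rho^2/q .$$
Using (14) again, together with $d(1-\rho)=\rho(n-d)$,
$$\mathrm{(b)}\le\frac{Cd}q\Big(\|b-\mathbf 1/M\|^2+\frac{\rho^2}q\Big)\le C\delta(n-d)+C\delta^2\Lambda+C\delta^2V .$$
For small $\delta_0$, the term $-\Lambda$ in (13) absorbs $C\delta^2\Lambda$. We conclude that
$$(1-C\delta)V\le n\kappa(0)-d\le n\kappa^*-d\le(1+C\delta)V+C\delta(n-d).\tag{15}$$

*4) The case $\delta>\delta_0$.* Now $\rho>\delta_0$ and $q<\delta_0^{-2}$. Since $V\ge cd/q$, the hypothesis of part 2 cannot hold once its constant $C$ is large.

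For part 1, take $\lambda=0$. Equation (1) then gives $\mathbb E[s_mt_m/(1+\tau)]=\rho/M$. The integrand is at most $\min\{1,d_hb_m/\min(1,s_1,\dots,s_M)\}$, so Lemma B.1 forces $b_m\ge c$. Moreover, $\tilde s_m=Mb_ms_m/(\rho\chi)$ and $\chi\le d_h$. For every real vector $w$,
$$\mathbb E(w\cdot\tilde s)^2\ge d_h^{-2}\operatorname{Var}\Big(\sum_mw_mb_ms_m\Big)\ge c\|w\|^2 .$$
Diagonalizing $\Gamma_0$, we get
$$n\kappa(0)-d\ge c\operatorname{tr}\Gamma_0\ge cV.\tag{16}$$

**Proof of Theorem 6.1.** Under Assumption 3.2, both $\delta$ and $V/n$ are bounded away from zero as $n\to\infty$. After enlarging $C$ and decreasing $c$, inequalities (15) and (16) show that $\kappa^*$ stays above one by a fixed margin in part 1, and below one by a fixed margin in part 2. Theorems 4.1 and 5.1 apply. ∎
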